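# Timing Disciplines for Hypernode Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypernode logic compares the sequences of values that variables take in different executions, and disregards when the values change. We ask which assumptions on this disregarded timing make model checking decidable. A *timing discipline* is an arbitrary set of permitted orders of variable changes. For finite Kripke structures whose variables have finite, pairwise equal or disjoint domains, we classify all disciplines by one condition, *alignment*. It requires that variables changing in a common loop do so at rates fixed by their domains, and that successive loops be suitably nested.

Call a variable with at least three values a *data variable*. Model checking of hypernode logic, and of hypernode automata, is decidable under a discipline exactly when the discipline is aligned on the data variables together with all variables linked to them. Otherwise, a single Kripke structure obeying the discipline has a theory as hard as first-order arithmetic. For alternation-free specifications, decidability is equivalent to alignment on the data variables alone. For disciplines given by finite automata, both conditions can be tested in polynomial time. In particular, the decidability theorem stated for hypernode automata by Bartocci et al. fails for two three-valued variables, and we determine all timing assumptions under which it holds.

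## 1 Introduction

Information-flow policies relate several executions of a system. HyperLTL [7] compares these executions position by position, which is too strict when they run at different speeds. Asynchronous hyperlogics [3, 5, 13] relax the comparison, but have undecidable model-checking problems. Bartocci, Henzinger, Nickovic, and Oliveira da Costa [1] proposed *hypernode logic* as an alternative. It keeps only the *history* of each variable, that is, its sequence of values without consecutive repetitions, and it compares histories by the prefix order. *Hypernode automata* apply such formulas to the slices of executions between synchronizing actions.

A hypernode formula cannot mention how the changes of two variables interleave. A finite-state system, however, uses this interleaving to correlate their histories. In practice the interleaving is often constrained, for example by a scheduler or by the fixed rates of a data-flow network. This raises a question: *under which constraints on the interleaving can hypernode specifications be verified?*

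We answer the question for every set of permitted interleavings, with no regularity or computability assumption on the set. There are exactly two obstructions. One is an inconsistency among the rates at which variables change. The other is a badly nested succession of phases, as when one variable joins another that has already run alone for an unbounded time. Boolean variables play a special role, because their histories are determined by a first value and a length.

The answer also corrects [1], where model checking is stated to be decidable with no timing assumption. The translation of Kripke structures into stutter-free automata given there moves one pointer per variable, so different variables may follow different paths. By Theorem 12 below, no other algorithm can close this gap for the semantics of hypernode automata defined in [1].

Section 2 illustrates the classification, and Section 3 defines alignment. Section 4 proves the results, first for the logic and then for the automata. Section 5 compares them with earlier work.

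#### Summary of contributions

For every timing discipline over finitely many typed, finite-domain variables, we determine whether model checking is decidable (1) for all hypernode specifications and (2) for the alternation-free ones. Each negative case has a fixed witness: one Kripke structure in (1), and one universal formula in (2). We also give (3) a polynomial-time test on Kripke structures that guarantees decidability, and that accepts every structure obeying a decidable discipline.

## 2 Motivating Example

Consider an encoder that repeatedly reads one symbol into $x$ and writes two symbols to $y$. The input and output alphabets are disjoint, each has at least three symbols, and every read or write changes the variable. Writing $[x]$ for a step that changes only $x$, one round has the timing $e=[x][y][y]$. The following formula requires that the output never determine the input, where $\approx$ is equality of histories:
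$$\forall\pi\,\exists\pi'\ \big(y(\pi)\approx y(\pi')\ \wedge\ \neg\, x(\pi)\approx x(\pi')\big).$$

Stutter-free automata read all histories at the same speed, so they cannot represent an encoder with arbitrarily long runs. Nevertheless, every hypernode formula can be checked on every such encoder. Table 1 shows the effect of modifying the timing. The variables $a$ and $b$ are Boolean.

| Discipline | Description | All formulas | Alternation-free |
|---|---|---|---|
| $e^*$ | encoder | decidable | decidable |
| $e^*[y]^*$ | with a trailer | decidable | decidable |
| $[y]^*e^*$ | with a preamble | undecidable | undecidable |
| $e^*\cup([x][y])^*$ | with a second mode | undecidable | undecidable |
| $e^*$ | with one alphabet for $x$ and $y$ | undecidable | undecidable |
| $[a]^*([x][a])^*$ | heartbeat starts early | decidable | decidable |
| $[x]^*([x][a])^*$ | heartbeat starts late | undecidable | decidable |
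| $([x][a])^*\cup\{[a],[b]\}^*$ | with a purely Boolean mode | undecidable | decidable |

**Table 1.** Model checking over all Kripke structures that obey a given discipline.

The classification is not symmetric in time: a trailer is harmless, while a preamble is not. Nor is decidability preserved under union. In the fourth and last rows, each of the two modes is decidable on its own.

## 3 Timing Disciplines

Fix a finite set $X$ of variables. Each variable has a *type*, which is a finite set of at least two values. Any two types are equal or disjoint. The setting of [1] is the case of a single type. A variable is *Boolean* if its type has two values, and a *data variable* otherwise. We write $D$ for the set of data variables.

### 3.1 Hypernode Logic and Hypernode Automata

We recall the definitions of [1]. A *trace segment* $\tau=v_0\dots v_n$ is a nonempty sequence of valuations of $X$. The *history* $x(\tau)$ is obtained from $v_0(x)\dots v_n(x)$ by contracting each run of equal letters to one letter. A word without equal adjacent letters is *stutter-free*. The formulas of hypernode logic are
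$$\varphi::=\exists\pi\,\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid x(\pi)\precsim y(\pi').$$
Quantifiers range over a given nonempty set of segments, and $\precsim$ is the prefix order on histories. Two words are *comparable* if one is a prefix of the other. A closed formula is *existential* (*universal*) if it is prenex with only existential (universal) quantifiers. It is *alternation-free* if it is a Boolean combination of existential formulas.

An *open Kripke structure* $K$ is a finite directed graph of worlds labeled by valuations, with sets of entry and exit worlds. Its paths from entry to exit worlds generate a set $\mathrm{Tr}(K)$ of segments. We write $K\models\varphi$ if $\varphi$ holds over $\mathrm{Tr}(K)$. All histories of a segment come from the same path, as the semantics of hypernode automata requires. The *theory* of $K$ is the set of closed formulas that it satisfies. Every regular set of segments is effectively of the form $\mathrm{Tr}(K)$: take the transitions of an automaton as worlds.

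A *system* is a finite Kripke structure with an initial world, whose transitions carry sets of labels. A label is an action or the empty label $\varepsilon$. Let $a$ be an action, and let $p,q$ be finite action sequences. Consider the paths from the initial world whose action sequence begins with $paq$. From each, take the segment that starts just after $p$ and ends in the world where $a$ is performed. These segments form the *slice* $S(p,a,q)$.

A *hypernode automaton* is a complete deterministic finite automaton over the actions, with a closed formula in each state. It accepts a system if every nonempty slice $S(p,a,q)$ satisfies the formula in the state reached by $p$.

### 3.2 Alignment

Let $\Gamma$ be the set of nonempty subsets of $X$. The *timing* of $v_0\dots v_n$ is the word over $\Gamma$ that lists the sets $\{x\mid v_{i-1}(x)\ne v_i(x)\}$, omitting the empty ones. For $\theta\in\Gamma^*$, let $|\theta|_x$ count the letters that contain $x$, and let $\mathrm{supp}\,\theta=\{x\mid |\theta|_x>0\}$. We use the same notation for paths.

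A timing $\theta$, together with a stutter-free word of length $1+|\theta|_x$ over the type of each $x$, determines a unique segment without equal adjacent valuations. We always specify segments in this way.

**Definition 1.** A *timing discipline* is a set $C\subseteq\Gamma^*$. An open Kripke structure $K$ *obeys* $C$ if the set $\mathrm{time}(K)$ of timings of its segments is contained in $C$. A system obeys $C$ if all segments in all its slices have timings in $C$.

A nonempty word $\beta$ is a *loop* of $C$ if $\alpha\beta^*\gamma\subseteq C$ for some words $\alpha,\gamma$. A loop $\delta$ *precedes* a loop $\beta$ if $\alpha\delta^*\alpha'\beta^*\gamma\subseteq C$ for some $\alpha,\alpha',\gamma$. Whenever we choose loops, we also fix such surrounding words.

Two variables are *linked* if they have the same type or belong to the support of a common loop. Let $D_C$ be the set of variables connected to a data variable by a possibly empty chain of links.

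A pair $(A,B)$ of sets of variables is *well nested* if one of the following holds:

- $A\cap B=\emptyset$;
- $B\subseteq A$;
- $A\subseteq B$ and $A$ contains no data variable.

**Definition 2.** A discipline $C$ is *aligned on* $Y\subseteq X$ if it satisfies two conditions.

- **Rates.** There are positive integers $r_x$ for $x\in Y$, equal for variables of the same type, such that $|\beta|_x/r_x=|\beta|_y/r_y$ for every loop $\beta$ and all $x,y\in Y\cap\mathrm{supp}\,\beta$.
- **Nesting.** If $\delta$ precedes $\beta$, then $(Y\cap\mathrm{supp}\,\delta,\ Y\cap\mathrm{supp}\,\beta)$ is well nested.

Positive rational rates suffice, since rates can be scaled. Alignment is preserved when $C$ or $Y$ shrinks. In particular, alignment on $D_C$ implies alignment on $D$.

For a regular discipline, alignment can be read off an automaton. Consider a finite automaton whose transitions are labeled by subsets of $X$, with $\emptyset$ read as the empty word. Assume it is *trim*, meaning that every state lies on an accepting path. For a strongly connected component $P$, let $A_P$ be the set of variables of $Y$ that occur on transitions inside $P$.

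**Lemma 3.** *Let $r$ be positive rates that depend only on types. The language of the automaton is aligned on $Y$ with rates $r$ iff*

1. *$|c|_x/r_x=|c|_y/r_y$ for every component $P$, every closed path $c$ in $P$, and all $x,y\in A_P$; and*
2. *$(A_P,A_Q)$ is well nested whenever $Q$ is reachable from $P$.*

*In that case, if the automaton has $N$ states, every path $\varrho$ inside $P$ satisfies $\big||\varrho|_x/r_x-|\varrho|_y/r_y\big|\le N$ for all $x,y\in A_P$.*

*Proof.* Suppose the language is aligned and $A_P\neq\emptyset$. Given $c$, choose a closed path $d_P$ at the same state that uses every transition of $P$. The labels of $d_P$ and $cd_P$ are loops whose supports contain $A_P$. Subtracting their rate equations gives (1). If $Q$ is reachable from $P$ and $A_Q\ne\emptyset$, then the label of $d_P$ precedes that of $d_Q$. This gives (2).

Conversely, let $\beta$ be a loop. An accepting path for $\alpha\beta^N\gamma$ reads a positive power of $\beta$ on a closed path in some component $P$. By (1), the rate equations hold for $\beta$, and $Y\cap\mathrm{supp}\,\beta$ is empty or equal to $A_P$. Applying this argument to both loops in $\alpha\delta^N\alpha'\beta^N\gamma$ derives nesting from (2).

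For the last claim, delete closed subpaths until fewer than $N$ transitions remain. By (1), this does not change the difference. ∎

**Proposition 4.** *Given $X$, its types, and a nondeterministic finite automaton for $C$, one can compute $D_C$ and decide alignment on any given $Y$ in polynomial time. If $C$ is aligned, rates can be computed in polynomial time.*

*Proof.* Trim the automaton. By the preceding proof, the variables occurring inside a component, if there are any, form the support of a loop. Conversely, the support of every loop is contained in such a set. Hence $D_C$ and condition (2) are computed by graph search.

Put $s_x=1/r_x$. Condition (1) holds iff, for each $P$ and $x,y\in A_P$, there is a function $h$ on the states of $P$ such that
$$s_x|t|_x-s_y|t|_y=h(q')-h(q)$$
for every transition $t$ from $q$ to $q'$ in $P$. Add the equations $s_x=s_y$ for variables of equal type. All these equations are homogeneous, so positivity can be written as $s_x\ge1$. The result is a linear program of polynomial size. ∎

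## 4 Model Checking

We study the following problem for each fixed discipline $C$.

> **Model-checking problem under $C$.**
> For hypernode logic: given an open Kripke structure $K$ that obeys $C$ and a closed formula $\varphi$, does $K\models\varphi$ hold?
> For hypernode automata: given a system that obeys $C$ and a hypernode automaton, is the system accepted?

That the input obeys $C$ is a promise, which an algorithm need not verify.

We use two classical tools. First, suppose the transitions of a finite automaton have weights in $\mathbb N^d$. Then the total weights of its accepting runs form an effectively Presburger-definable set [18].

Second, a relation on words is *synchronous* if a finite automaton accepts it when reading the words in parallel, padded to equal length. A structure is *automatic* if its elements are coded by the words of a regular language so that all its relations are synchronous. The first-order theory of such a structure is decidable, uniformly in the automata. Presburger-definable relations are effectively synchronous in binary notation, least significant bit first. See [4, 15] for these facts.

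### 4.1 Model Checking Hypernodes

#### From aligned Kripke structures to synchronous automata

Let $K$ obey a discipline aligned on $Y$ with rates $r$. Delete the worlds that lie on no path from entry to exit, and let $N$ worlds remain. Labeling each transition with the variables it changes gives a trim automaton for $\mathrm{time}(K)$, to which Lemma 3 applies.

The *skeleton* of a path consists of its first world, its last world, and its transitions between different components. There are finitely many skeletons. The paths with a given skeleton have the form $\varrho_1t_1\varrho_2\dots t_{k-1}\varrho_k$. Here the transitions $t_i$ are fixed. The *pieces* $\varrho_i$ range independently over the paths between two fixed worlds of a component $P_i$.

For a segment $\tau$, let $\langle\tau\rangle$ be the word with one track for each $x\in Y$. Track $x$ holds $x(\tau)$, written with $r_x$ letters per column and padded at the end.

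**Lemma 5.** *For each skeleton one can construct a finite automaton, with $\varepsilon$-transitions and weights in $\mathbb N^{X\setminus Y}$, with the following property. It accepts a word $z$ with total weight $n$ iff some path with this skeleton generates a segment $\tau$ with $\langle\tau\rangle=z$ and $|x(\tau)|=n_x$ for all $x\notin Y$.*

*Proof.* Write $A_i=A_{P_i}$. Order the pieces by decreasing $|A_i|$, breaking ties by increasing index, and call this order $\lhd$. By Lemma 3, any two sets $A_i$ are disjoint or related by inclusion. Therefore:

(a) If $i\lhd j$, then $A_j\subseteq A_i$ or $A_i\cap A_j=\emptyset$.

If $i<j$ and $A_i\cap A_j$ contains a data variable, then well-nestedness forces $A_j\subseteq A_i$. Therefore:

(b) On the pieces whose sets $A_i$ contain a given data variable, $\lhd$ agrees with the original order.

We allot the positions of each track $x$ as follows. Piece $i$ receives an interval of length $|\varrho_i|_x$. At most $k$ further positions account for the first world and the transitions $t_i$. On a data track, everything receives the positions that it actually writes. By (b), the pieces then appear in the order $\lhd$. On a Boolean track, we put the further positions first and then the pieces in the order $\lhd$. This loses nothing, since a Boolean history is determined by its first letter and its length.

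Let $x\in A_j$, and let $\varrho'$ be a prefix of $\varrho_j$. The position on track $x$ that corresponds to the end of $\varrho'$ is
$$\sum_{i\lhd j}|\varrho_i|_x+|\varrho'|_x+c_x,\qquad\text{where } 0\le c_x\le k .$$
Take $x,y\in A_j$. By (a), each $A_i$ with $i\lhd j$ contains both variables or neither. By Lemma 3, the two positions, divided by $r_x$ and $r_y$ respectively, differ by at most $k(N+1)$. So they lie a bounded number of columns apart.

The automaton guesses the interval boundaries. It checks their order, the positions fixed by the skeleton, and that each Boolean track alternates from the correct first value.

For each $j$ it also runs a checker that guesses $\varrho_j$ one transition at a time. The checker has a cursor in the interval of piece $j$ on each track of $A_j$. When $x\in A_j$ changes, it advances the cursor on $x$, and compares the letter if $x$ is a data variable. When a variable outside $Y$ changes, it adds one to the corresponding weight. It accepts if it reaches the prescribed last world with all its intervals used up.

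By the bound above, a sliding window of fixed width contains all cursors of one checker. Each checker is therefore a finite automaton. If $A_j=\emptyset$, it uses only $\varepsilon$-transitions to guess its piece. Take the product of the checkers, and add the constant weights of the first world and the transitions $t_i$.

Every path with the given skeleton yields an accepting run. Conversely, the pieces guessed in an accepting run assemble into a path with the required histories and lengths. ∎

**Theorem 6.** *If $C$ is aligned on $D_C$, then model checking of hypernode logic under $C$ is decidable. If $C$ is aligned on $D$, then it is decidable for alternation-free formulas.*

*Proof.* For the first claim, apply Lemma 5 with $Y=D_C$. The variables of any one type lie all inside $Y$ or all outside it. Code a stutter-free word of a type inside $Y$ by cutting it into blocks of length $r_x$. Every other type is Boolean. Code its stutter-free words by their first letter and their length in binary. Since rates depend only on types, the prefix order is synchronous in this coding.

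Because $Y$ is closed under links, each piece changes only variables inside $Y$ or only variables outside $Y$. The pieces are chosen independently. Hence, for a fixed skeleton, the set of tuples $(x(\tau))_{x\in X}$ is the product of its projections to $Y$ and to $X\setminus Y$.

The first projection is synchronous by Lemma 5. The second is given by fixed first letters and a Presburger-definable set of lengths, so it is synchronous too. Taking the union over all skeletons, the set $R$ of history tuples of $K$ is effectively synchronous. Replacing each trace quantifier by a quantifier over $R$ turns a hypernode formula into a first-order formula over an automatic structure.

For the second claim, it suffices to decide $\exists\pi_1\dots\exists\pi_n\,\psi$ with $\psi$ quantifier-free. Apply Lemma 5 with $Y=D$. Try every choice of $n$ skeletons, and every truth assignment to the atoms that satisfies $\psi$ and makes atoms between different types false.

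Run the $n$ automata in parallel, with padding and separate weight coordinates. Intersect with synchronous automata that enforce the chosen truth values of the atoms on data variables. The resulting set of weight vectors is Presburger-definable. An atom on Boolean variables compares two first letters, which the skeletons fix, and two lengths. What remains is thus a Presburger satisfiability problem. ∎

#### From unaligned disciplines to arithmetic

The first lower bound rests on the following lemma. Its final step, which codes finite relations by finite sets, goes back to Elgot and Rabin [10]. Weak monadic second-order logic (WMSO) quantifies over elements and finite sets. Here its domain is the set $\mathbb N_+$ of positive integers.

**Lemma 7.** *Let $\lambda>1$, and let $E\subseteq\mathbb N_+^2$ satisfy $m=\lambda n+O(1)$ for all $(n,m)\in E$. Suppose that the first components of $E$ form an infinite set with bounded gaps. Then the first-order theory of $(\mathbb N,+,\cdot)$ is many-one reducible to the WMSO theory of $(\mathbb N_+,<,E)$.*

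*Proof.* The function $f(n)=\min\{m\mid (n',m)\in E\text{ for some }n'\ge n\}$ is definable. For some integer $b\geq 1$ it satisfies $|f(n)-\lambda n|\le b(\lambda-1)$. Hence $f(n)>n$ for $n>b$. By induction on $i$,
$$|f^i(n)-\lambda^in|\le b(\lambda^i-1).$$

For $n,m>b$, write $n\sim m$ if $f^i(n)=f^j(m)$ for some $i,j\ge 0$. This is an equivalence relation with infinite classes. It is definable, because $m$ is an iterate of $n$ iff $m$ belongs to every finite set that contains $n$ and contains $f(t)$ for each of its elements $t<m$.

There are infinitely many classes. Indeed, if $n\sim m$, then the intervals $\lambda^i[n-b,n+b]$ and $\lambda^j[m-b,m+b]$ meet for some $i,j$. This is impossible when $m-n>2b$ and $m+b<\lambda(n-b)$. So for every $s$ and all sufficiently large $L$, the numbers $L+t(2b+1)$ with $0\le t\le s$ are pairwise inequivalent.

Let a pair $(U,V)$ of finite sets code the pairs of classes $([u],[v])$, where $u\in U$ and $v$ is the least element of $V$ above $u$. Every finite binary relation on the classes has a code, since we can choose representatives $u_1<v_1<u_2<v_2<\cdots$. We can therefore quantify over finite binary relations on an infinite set.

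Now represent numbers by cardinalities of finite sets of classes. Equality is the existence of a bijection, and addition is disjoint union. Finally, $|W|=|U|\cdot|V|$ iff there are functions $W\to U$ and $W\to V$ that jointly take each value in $U\times V$ exactly once. ∎

In each type, name two values $0$ and $1$. In each type with at least three values, name a third value $2$. A *ruler* is a nonempty prefix of $0101\cdots$, and an *idle word* is a nonempty prefix of $1010\cdots$. **In the constructions below, every variable whose history is not specified carries the idle word of the required length.**

**Theorem 8.** *If $C$ is not aligned on $D_C$, then some open Kripke structure obeying $C$ has a theory that is many-one equivalent to the first-order theory of $(\mathbb N,+,\cdot)$.*

*Proof.* The segments of a Kripke structure and the atomic relations are computable, so its theory reduces to arithmetic. For the converse, we interpret a structure as in Lemma 7. A data variable provides the finite sets, and the failure of alignment provides $E$.

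*Step 1: locating the failure.* Every loop has its support in one connected component of the link relation. Rates can be chosen separately on these components, and a pair that is not well nested has a common variable. So alignment fails on one component $Z$, which contains a data variable.

Choose a spanning tree on the types of $Z$. Each edge $e$ is given by a loop $\beta_e$ and variables $x_e,y_e\in\mathrm{supp}\,\beta_e$ of the two types. The equations $|\beta_e|_{x_e}/r_{x_e}=|\beta_e|_{y_e}/r_{y_e}$ determine positive rational rates on these types, up to a common factor. At least one of the following holds within $Z$, and we use the first that does.

- **(F1)** There are a loop $\beta$ and $x,y\in\mathrm{supp}\,\beta$ with $|\beta|_x/r_x<|\beta|_y/r_y$.
- **(F2)** A loop $\delta$ precedes a loop $\beta$, some $x$ occurs in both, some $y$ only in $\delta$, and some $z$ only in $\beta$.
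- **(F3)** A loop $\delta$ precedes a loop $\beta$, some data variable $x$ occurs in both, and some $z$ only in $\beta$.

Indeed, if (F1) does not hold, then the rate condition holds and nesting fails for some pair $(A,B)$. Then $A\cap B\neq\emptyset$ and $B\not\subseteq A$. We get (F2) if $A\not\subseteq B$, and (F3) otherwise. In these two cases, replace $\delta$ and $\beta$ by powers so that $|\delta|_x=|\beta|_x$ and this number is divisible by four.

Next choose a loop $\beta_0$ whose support contains a data variable $x_0\in Z$ and another variable $y_0$. If $Z$ has several types, a tree edge provides one. If it has one type, $\beta$ does. In case (F3), we specifically take $(\alpha_0,\beta_0,\gamma_0)=(\alpha\alpha',\beta,\gamma)$, $x_0=x$, and $y_0=z$. Passing to a power in the other cases, we may assume that $\ell=|\beta_0|_{x_0}$ is divisible by four. Scale the rates so that $r_{y_0}=|\beta_0|_{y_0}$.

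*Step 2: the structure.* Let $c_0,c_1,c_2$ be the words $0101$, $0201$, $0121$, each extended to length $\ell$ by copies of $01$. Let $h$ be the prefix of $2121\cdots$ of length $1+|\alpha_0\gamma_0|_{x_0}$. All words in $h\{c_0,c_1,c_2\}^*$ are stutter-free. The structure $K$ generates the following segments.

- One *null segment*, with timing $\alpha_0\gamma_0$ and all variables idle.
- A *base segment* for each bit string $b_1\dots b_n$ without two consecutive ones. Its timing is $\alpha_0\beta_0^n\gamma_0$. The variable $x_0$ carries $hc_{b_1}\cdots c_{b_n}$, and $y_0$ carries a ruler. We call $n$ its *level*.
- For each tree edge $e$, the *edge segments*, with timings $\alpha_e\beta_e^n\gamma_e$ and rulers on $x_e,y_e$.
- The *fault segments*, which depend on the case:
  - (F1): timings $\alpha\beta^n\gamma$, with rulers on $x,y$.
  - (F2): timings $\alpha\delta^m\alpha'\beta^n\gamma$, with rulers on $x,y,z$.
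  - (F3): the timings of (F2) with $n\ge2$, with a ruler on $z$ and the word $hc_0^mc_1c_0^{n-2}c_2$ on $x$.

Each family is regular, since it is given by regular conditions on the timing and on the individual histories. Case (F3) needs one further check, which a finite automaton can perform. The block $c_1$ must start a fixed number of changes of $x$ after the end of $\delta^m$. So $K$ exists, and it obeys $C$.

*Step 3: each family is definable.* A segment is a base segment iff its $x_0$-history has two incomparable extensions among the $x_0$-histories of $K$. Indeed, the rulers form a chain, as do the idle words, and a history ending in the block $c_2$ has no proper extension. An $x_0$-history begins with $2$ iff it extends that of a base segment. This also defines the fault segments in case (F3).

For a variable other than $x_0$, comparison with its history in a base segment distinguishes rulers from idle words. The null segment is the only one with no ruler outside $x_0$. Comparison with it identifies the idle words on $x_0$ too. So the set of variables that carry rulers in a segment is definable.

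This set distinguishes the remaining families, with one exception. In case (F1), we may have $\{x,y\}=\{x_e,y_e\}$ for some edge $e$. The ratio $|y(\tau)|/|x(\tau)|$ then has a larger limit on the fault family than on the family of $e$. Discard finitely many segments of both, so that every fault ratio exceeds every edge ratio.

Call a segment $\tau$ of these two families *dominated* if they contain a segment $\tau'$ with $|x(\tau')|\le|x(\tau)|$ and $|y(\tau')|>|y(\tau)|$. This is definable, because these histories are rulers. No fault segment is dominated: edge segments have smaller ratios, and both lengths increase together along the fault family. Every sufficiently long edge segment is dominated by a fault segment. After discarding the finitely many other segments of $e$, domination separates the two families.

*Step 4: numbers and finite sets.* Comparing $y_0$-histories orders the base segments by level. This interprets $(\mathbb N_+,<)$. Comparing $x_0$-histories gives the prefix order on their bit strings. A string ends in $1$ iff it has exactly one immediate extension.

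Let a base segment represent the set $\{i\mid b_i=1\}$. Membership of $i$ is definable: the string has a prefix of level $i$ that ends in $1$. Every finite subset of $\mathbb N_+$ is the union of two such sets, namely its even and its odd elements. We have thus interpreted WMSO over $(\mathbb N_+,<)$.

*Step 5: measuring rulers.* For each ruler $u$ that occurs in $K$, with type of rate $r$, we define a number
$$\mu(u)=|u|/r+O(1).$$
Root the spanning tree at the type of $y_0$. For this type, let $\mu(u)$ be the least positive level of a base segment whose $y_0$-history extends $u$.

Now let $e$ be an edge, named so that $x_e$ has the parent type, and let $u$ have the type of $y_e$. Take the shortest segment $\tau$ of the family of $e$ such that $y_e(\tau)$ extends $u$, and put $\mu(u)=\mu(x_e(\tau))$. We have $|y_e(\tau)|=|u|+O(1)$, so the rate equation of $e$ gives the estimate. By Step 3, all these maps are definable.

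*Step 6: the relation $E$.* In case (F1), let $E$ consist of the pairs $(\mu(x(\tau)),\mu(y(\tau)))$ for fault segments $\tau$. It satisfies the hypotheses of Lemma 7 with $\lambda=(|\beta|_y/r_y)/(|\beta|_x/r_x)$.

In the other two cases, the fault segment $\tau$ with parameters $m,n$ definably yields a triple
$$(\kappa m,\ \kappa n,\ \kappa(m+n))+O(1)$$
for a constant $\kappa>0$.

- In (F2), apply $\mu$ to $y(\tau),z(\tau),x(\tau)$. Since (F1) does not hold, this gives such a triple with $\kappa=|\beta|_x/r_x$.
- In (F3), take the longest base segment whose $x$-history is a prefix of $x(\tau)$. It represents $\{m+1\}$ and has level $m+n-1$. The triple is $(m+1,\ \mu(z(\tau)),\ m+n-1)$, with $\kappa=1$.

Fix a constant $B$ such that the first two entries differ by at most $B$ whenever $m=n$. Let $E$ consist of the pairs $(i,k)$ for which some triple $(i,j,k)$ has $|i-j|\le B$. This relation is definable, and it satisfies the hypotheses of Lemma 7 with $\lambda=2$. The lemma completes the reduction. ∎

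#### From unaligned data variables to the halting problem

If alignment already fails on $D$, quantifier alternation is unnecessary. We pass a computation of a Turing machine around a cycle of executions, so that it returns shifted by one configuration.

A *channel* consists of a set $\alpha\delta^*\alpha'\beta^*\gamma\subseteq C$ and distinct data variables $x,y\in\mathrm{supp}\,\beta$ with $|\delta|_x=0$. We call $x$ its *input*, $y$ its *output*, and $|\beta|_y/|\beta|_x$ its *gain*. The channel is *plain* if $\delta$ is empty.

A *ring* is a cyclic sequence of $k\ge3$ channels, with inputs $x_i$ and outputs $y_i$, such that:

- $y_i$ and $x_{i+1}$ have the same type, with indices taken modulo $k$;
- the first $k-1$ channels are plain;
- the product $\lambda$ of the gains satisfies $\lambda>1$, or else $\lambda=1$ and $|\delta_k|_{y_k}>0$.

**Lemma 9.** *If $C$ is not aligned on $D$, then it has a ring.*

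*Proof.* View plain channels as edges between types. Exchanging input and output inverts the gain. If every closed walk has gain product $1$, then rates defined along a spanning forest satisfy the rate condition. So if that condition fails, some closed walk has a product different from $1$. Reverse it if necessary, and traverse it three times.

If nesting fails, some $\delta$ precedes some $\beta$, with a data variable $y$ in both loops and a data variable $x$ only in $\beta$. Use $\beta$ for three plain channels $y\to x\to y\to x$. Close the ring with the channel $x\to y$ that includes $\delta$. ∎

**Theorem 10.** *If $C$ is not aligned on $D$, then there is a fixed universal formula whose model-checking problem under $C$ is $\Pi^0_1$-complete.*

*Proof.* Counterexamples to a universal formula can be enumerated, which gives the upper bound. For the lower bound, fix a ring. We give an existential formula $\psi$ that depends only on the ring. For each deterministic Turing machine $M$, we construct a structure $K_M$ obeying $C$ such that $K_M\models\psi$ iff $M$ halts on the blank tape.

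*Step 1: computations.* Write a configuration of $M$ as a word of any sufficient width, followed by a separator. Encode its letters by bit strings of one fixed length. Let $H$ be the set of sequences $c_0\dots c_t$ of configurations in which $c_t$ is the only halting one. This language is regular and prefix-free.

Let $U_k\subseteq H\times H$ consist of the pairs $(c_0\dots c_t,\ c'_0\dots c'_t)$ such that $c'_0$ is a blank-tape initial configuration and each $c'_{j+1}$ is the successor of $c_j$, with the same width. Then $M$ halts iff $(w,w)\in U_k$ for some $w$.

A nondeterministic two-tape automaton accepts $U_k$ in three stages. It reads $c'_0$ on the second tape, then reads both tapes bit by bit in lockstep, and finally reads $c_t$ on the first tape. For $i<k$, let $U_i$ be the identity on $H$, accepted in lockstep.

*Step 2: markers.* Formulas cannot name values, so we add finitely many segments that let $\psi$ recognize the channels. For each type in the ring, choose a channel whose input $z$ has this type. For $j=1,\dots,k+2$, add the segment with timing $\alpha\alpha'\beta^j\gamma$ and a ruler $s_j$ on $z$. Add a copy of the last segment in which the final letter of $s_{k+2}$ is replaced by $2$. We suppress the dependence of $s_j$ on the type.

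For $1\le i\le k$, an *$i$-word* is a stutter-free word over the type of $x_i$ of the form
$$s_i\,2\,v_0\,2\,v_1\cdots2\,v_n,\qquad v_0,\dots,v_n\in\{0,1\}^+.$$
Its *payload* is the sequence of the first letters of $v_1,\dots,v_n$. By a $(k+1)$-word we mean a $1$-word.

*Step 3: the structure.* Besides the markers, $K_M$ generates one family for each channel $i$. A segment of family $i$ has a timing of that channel, an $i$-word on $x_i$, and an $(i+1)$-word on $y_i$. It must also pass the following nondeterministic test.

The test reads the segment and places each arriving payload bit in a one-bit buffer for its variable. It feeds the buffers to the two-tape automaton for $U_i$, with $x_i$ as the first tape. It rejects if a bit arrives at a full buffer. It accepts if, at the end, both buffers are empty and the two-tape automaton accepts.

Each family is effectively regular. In every segment of family $i$, the pair of payloads belongs to $U_i$.

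*Step 4: the formula.* Say that a history has *tag $i$* if it extends $s_i$ and is incomparable with $s_{i+1}$. The formula $\psi$ asserts the existence of segments witnessing two conditions.

1. For each type in the ring, there is a strictly increasing chain of $k+1$ histories of $z$, whose last element has two incomparable extensions among the histories of $z$.
2. With these chains in the role of $s_1,\dots,s_{k+1}$, there are $\pi_1,\dots,\pi_k$ such that, for every $i$, the histories $y_{i-1}(\pi_{i-1})$ and $x_i(\pi_i)$ have tag $i$ and are comparable. Here the index $0$ means $k$.

*Step 5: if $K_M\models\psi$, then $M$ halts.* Consider an $i$-word in $K_M$. Every history extending it has its first $2$ in the same position, and is therefore an $i$-word. Since $H$ is prefix-free, the two payloads are equal. The extension can thus only prolong the alternating word $v_n$. So the extensions of an $i$-word form a chain.

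The same holds for the idle words and for the two longest markers. Hence the chain in (1) must be $s_1,\dots,s_{k+1}$. The histories of $K_M$ with tag $i$ are then exactly its $i$-words.

So $\pi_i$ carries an $i$-word and an $(i+1)$-word. As $k\ge3$, it belongs to family $i$. Comparable $i$-words in $K_M$ have equal payloads, and $U_1,\dots,U_{k-1}$ are identities. Therefore $(w,w)\in U_k$ for some $w$.

*Step 6: if $M$ halts, then $K_M\models\psi$.* The markers witness (1). Let $(w,w)\in U_k$, and let $d$ be the number of bits in each configuration of $w$. Write $g_i$ for the gains, and put $\lambda_i=g_1\cdots g_{i-1}$. Constants hidden by $O$ and $\Omega$ below depend only on the ring.

Fix a large integer $G$. For integers $L,m\ge0$, put
$$F(p)=\lambda p+m|\delta_k|_{y_k},\qquad p_j=L+jG\quad(1\le j\le d).$$
Choose $L$ and $m$ so that $F(p_1)\ge p_d+G$. If $\lambda>1$, a large $L$ achieves this. Otherwise a large $m$ does. Continue the sequence by $p_{j+d}=F(p_j)$. Since $\lambda\ge1$, induction gives $p_{j+1}-p_j\ge G$ for all $j$.

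Define an infinite word $\omega_i$ as follows. It starts with $s_i20$. For $1\le j\le|w|$, it has a $2$ at position $\lfloor\lambda_ip_j\rfloor$, followed by the $j$-th bit of $w$. Elsewhere it continues by alternating $0$ and $1$. For large $G$, every sufficiently long prefix of $\omega_i$ is an $i$-word with payload $w$.

Let $\tau_i$ have timing $\alpha_i\delta_i^m\alpha_i'\beta_i^n\gamma_i$, a prefix of $\omega_i$ on $x_i$, and a prefix of $\omega_{i+1}$ on $y_i$, where $\omega_{k+1}=\omega_1$. Choose $n$ so large that all payload bits arrive before $\gamma_i$. These segments satisfy (2). It remains to show that they pass the tests of Step 3.

Before the part $\beta_i^n$, the input history has length $O(1)$. So every input bit arrives at least $\Omega(G)$ steps into this part. During the part, both histories grow at least once every $|\beta_i|$ steps. When the input has length $p$, the output has length
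$$g_ip+m|\delta_i|_{y_i}+O(1).$$

For $i<k$, the $j$-th input bit and the $j$-th output bit therefore arrive within $O(1)$ steps of each other. For $i=k$, the output has length $F(p_j)+O(1)=p_{j+d}+O(1)$ when input bit $j$ arrives. So the first $d$ output bits precede all input bits. Then input bit $j$ arrives within $O(1)$ steps of output bit $j+d$, and the last $d$ input bits follow all output bits.

This is the order in which the two-tape automata consume bits. Consecutive bits of one variable are $\Omega(G)$ steps apart, so for large $G$ no buffer overflows. Thus each $\tau_i$ belongs to family $i$, and $K_M\models\psi$.

The required universal formula is the prenex form of $\neg\psi$. ∎

### 4.2 Model Checking Hypernode Automata

The upper bounds transfer to automata by a subset construction, as in [1]. We track both past and future actions, because a slice depends on both.

**Lemma 11.** *Let $C$ be a discipline.*

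1. *Acceptance of a system obeying $C$ by a hypernode automaton is effectively equivalent to a finite conjunction of statements $K\models\varphi$, where $K$ obeys $C$ and $\varphi$ labels a state of the automaton.*
2. *For a closed formula $\varphi$, let $\mathcal H_\varphi$ be the two-state automaton over one action $a$ that requires a tautology initially and $\varphi$ thereafter. From every $K$ that obeys $C$ and has $\mathrm{Tr}(K)\neq\emptyset$, one can construct a system obeying $C$ that, for every $\varphi$, is accepted by $\mathcal H_\varphi$ iff $K\models\varphi$.*

*Proof.* For (1), let $I_p$ be the set of worlds that can be reached immediately after the action sequence $p$. For empty $p$, it contains only the initial world. Let $O_{aq}$ be the set of worlds from which a path starts with an $a$-transition and performs $aq$.

The slice $S(p,a,q)$ is generated by the $\varepsilon$-transitions of the system, with entry set $I_p$ and exit set $O_{aq}$. A forward subset construction computes all pairs formed by $I_p$ and the automaton state reached by $p$. A backward subset construction computes all sets $O_{aq}$. Check every combination that gives a nonempty slice.

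For (2), label the transitions of $K$ by $\varepsilon$. Add a fresh $\varepsilon$-path from a new initial world that generates one segment $\tau_0\in\mathrm{Tr}(K)$. Add $a$-transitions from the end of this path, and from every exit world, to every entry world. The first slice is $\{\tau_0\}$, and every later slice is $\mathrm{Tr}(K)$. ∎

Theorems 6, 8, and 10, together with Lemma 11, give the classification.

**Theorem 12.** *Let $X$ be a finite set of variables with finite, pairwise equal or disjoint types of size at least two, and let $C$ be any timing discipline over $X$. The following hold for model checking under $C$, both of hypernode logic and of hypernode automata.*

1. *The problem is decidable iff $C$ is aligned on $D_C$. Otherwise, for one fixed model obeying $C$, it is many-one equivalent to the first-order theory of $(\mathbb N,+,\cdot)$.*
2. *For specifications with only alternation-free formulas, the problem is decidable iff $C$ is aligned on $D$. Otherwise, for one fixed specification with only universal formulas, it is $\Pi^0_1$-complete.*

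The unrestricted problem of [1] is the case $C=\Gamma^*$. For two three-valued variables $x,y$, the loops $[x][y]$ and $[x][y][y]$ violate the rate condition, so that problem is undecidable.

The algorithms use the discipline only through the set $Y$ and the rates. These can be computed from the structure itself, so the discipline need not be known.

**Corollary 13.** *Given an open Kripke structure $K$, one can test in polynomial time whether $\mathrm{time}(K)$ is aligned on $D_{\mathrm{time}(K)}$. A single algorithm model-checks all formulas on all structures that pass this test. If $K$ fails it, then some $K'$ with $\mathrm{time}(K')\subseteq\mathrm{time}(K)$ has an undecidable theory. In particular, every structure obeying a discipline with decidable model checking passes the test.*

*Proof.* Apply Proposition 4, Theorem 6, and Theorem 8 to $C=\mathrm{time}(K)$. The structure $K'$ obeys every discipline that $K$ obeys. ∎

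## 5 Related work

Hypernode logic, hypernode automata, and their slicing semantics are due to Bartocci et al. [1]. The journal version [2] adds synchronous comparisons. It states decidability when each node is either synchronous or asynchronous. Our results use the definitions of [1].

Decidable fragments of other asynchronous hyperlogics restrict the formula, or the way in which it advances along different traces [3, 5, 13]. Regaud and Zimmermann [19] show that unrestricted model checking of asynchronous HyperLTL is equivalent to second-order arithmetic. Timing disciplines restrict something else, namely the interleaving of variables within one execution.

The history tuples of a Kripke structure form a rational relation. First-order logic over rational graphs is undecidable [17], even for one fixed graph [20]. Equivalence of rational relations remains undecidable when one alphabet is unary [14]. These results explain why the unrestricted problem is hard, but their constructions choose the movement of the heads freely. Our lower bounds work inside an arbitrary prescribed discipline, and without predicates for letters.

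The closest line of work is that on synchronization languages, introduced by Figueira and Libkin [11]. Timing disciplines adapt this notion to variable changes. Figueira and Libkin show that a regular two-tape synchronization language yields only synchronous relations iff it has finite *shiftlag*. For two data variables of one type, alignment amounts to their condition. Later work studies inclusion between the resulting classes of relations [9] and their closure properties [8].

We classify the decidability of first-order queries, for any number of variables, and the decidable class is larger. The first and sixth disciplines of Table 1 have infinite shiftlag. Consistency of rates across modes, the reordering of Boolean phases, and the separate boundary for alternation-free formulas all enter the answer.

Several ingredients of our proofs are classical. The sliding window in Lemma 5 is bounded-delay resynchronization [12]. Relations read at a fixed ratio of speeds were studied by Carton [6]. The treatment of lengths as weights follows Parikh automata [16]. The use of a tree with a level comparison to represent finite sets goes back to Elgot and Rabin [10].

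## 6 Conclusion

We determined all timing disciplines under which hypernode logic and hypernode automata can be model-checked over finite, typed Kripke structures. Lockstep execution is not needed. Consistent rates and well-nested phases are necessary and sufficient, and quantifier alternation determines on which variables they are required.

Three questions remain open. We have not determined the complexity of the decidable cases. For disciplines aligned on $D$ but not on $D_C$, we do not know the least number of alternations that causes undecidability. Finally, a particular formula may be decidable under an unaligned discipline, which suggests classifying formulas and disciplines jointly.
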